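# Lower bounds for finite termination of monotone linear complementarity problems by linear programming

Claude

*Autonomous unpublished manuscript*

A convergent algorithm for a nondegenerate monotone linear complementarity problem can be terminated exactly by a linear program over the feasible region. We bound from below how soon this can happen, for deterministic methods that reach the $n\times n$ matrix only through matrix–vector products, proximal quadratic programs and such linear programs. In the worst case $\Theta(n)$ of these operations are needed. This holds for uniformly well conditioned positive definite matrices, even when objectives are chosen adaptively and primal and dual solutions are returned. If the linear programs serve only as termination tests, and polynomially many are solved, then $n-O(\log n)$ other operations are needed, while $n$ products reveal the whole matrix.

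Keywords: Linear complementarity problem, finite termination, strong upper semicontinuity, oracle complexity.

## 1. Introduction

This paper concerns the linear complementarity problem $LCP(M,q)$, which asks for an $\bar x$ such that

$$M\bar x+q\ge0,\qquad \bar x\ge0,\qquad \bar x^T(M\bar x+q)=0. \tag{1}$$

Here $M$ is an $n\times n$ positive definite matrix, not necessarily symmetric, so $\bar x$ exists and is unique. The problem is *nondegenerate* if $\bar x+M\bar x+q>0$. Ferris and Mangasarian [4] attach two subproblems to a point $x$. The first is the quadratic program

$$\min_{y\ge0}\ (y-x)^T(My+q)+\frac\gamma2\|y-x\|^2,\qquad\gamma\ge0, \tag{2}$$

which yields their error bounds. The second is the linear program

$$\min\{c^Ty\mid My+q\ge0,\ y\ge0\}, \tag{3}$$

with $c=(M+M^T)x+q$. We say that an objective $c$ *succeeds* if $\bar x$ is the only solution of (3). By their strong upper semicontinuity theorem [4, theorem 7], if (1) is nondegenerate and feasible points $x^i$ converge to $\bar x$, then $(M+M^T)x^i+q$ succeeds for all $i$ beyond some $\bar\imath$. The role of nondegeneracy is studied in [3, 5]. We ask how small $\bar\imath$ can be made by a better algorithm, better objectives, or more linear programs.

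Sometimes no iterations are needed. Mangasarian [7] found classes of matrices for which one objective works for every $q$. See [9] for the geometry of the resulting hidden Minkowski matrices. For example, $c=(1,\dots,1)$ succeeds for every $q$ and every $M$ near the identity. Also, whenever $\bar x>0$, the objective $M^T(1,\dots,1)$ succeeds, so one product and one linear program solve $Mx+q=0$. The known lower bounds on matrix–vector products for linear systems [1, 12] therefore do not survive when (3) is available. The lower bounds of [6] for linear optimization oracles do not apply either, since they confine the iterates to the convex hull of the oracle's answers and the starting point. We place no such restriction, and our feasible region is built from all of the problem data. We know of no earlier lower bound in this setting.

Section 2 describes the model. In section 3 we show that more than $(n-7)/12$ products, quadratic programs and linear programs are needed, however their results are used (theorem 3). In section 4 the linear programs are only termination tests, as proposed in [4]. We show that after $n-1-d$ other operations at least $2^d/(4d)$ tests may be needed (theorem 8). Hence $\bar\imath$ can exceed $n-\log_2n-\log_2\log_2n-5$ (corollary 9). The counting result behind this bound is exact (theorem 6 and proposition 7). Both proofs build the matrix while the method runs, which is the resisting oracle technique used in [12]. Since (1) is an affine variational inequality, the bounds apply to the class treated in [4].

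Our notation is as follows. The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. For index sets $J$ and $B$, $x_J$ is a subvector, $M_{JB}$ is a submatrix, and $M_{\cdot B}$ consists of the columns in $B$. The indicator vector of $J$ is $\mathbf 1_J$.

## 2. Preliminary background

We use two standard facts about a positive definite $M$ [2]. The solution of (1) is continuous in $q$, and there is an $\ell>0$ with $M\ell>0$.

A *method* is a deterministic procedure that may carry out any exact computation. It knows $q$, and it may know a small neighborhood containing $M$. It learns more only through calls of three kinds.

* **Product call.** The method names $y$ and receives $My$ and $M^Ty$.
* **Quadratic call.** The method names $g\in\mathbb R^n$ and $\gamma\ge0$. It receives the minimizer $y$ of $y^TMy+\frac\gamma2\|y\|^2+g^Ty$ over $y\ge0$, together with $My$ and $M^Ty$. The choice $g=q-M^Tx-\gamma x$ gives (2).
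* **Linear call.** The method names any $c$. It receives a solution $y$ of (3) and a dual solution $u$, together with $My$ and $M^Tu$. If (3) is unbounded, it receives a ray $y$ and $My$, where $y\ge0$, $My\ge0$ and $c^Ty<0$.

If several answers are valid, any one may be returned. We assume that no call is repeated. Since $n$ product calls determine $M$, $n$ calls always suffice.

To each answer we attach a pair $(y,z)$. We take $z=y$ for a product or quadratic call, $z=u$ for a bounded linear call, and $z=0$ for an unbounded one.

**LEMMA 1**

An answer valid for $M$ is valid for every positive definite $M'$ with $M'y=My$ and $M'^Tz=M^Tz$.

*Proof*

The optimality conditions of each subproblem, and the conditions on a ray, involve the matrix only through these two products. □

For $J\subset\{1,\dots,n\}$ define the cone

$$C_J(M):=\{M^Tu+v\mid u_j>0=v_j\ \ (j\in J),\quad v_j>0=u_j\ \ (j\notin J)\}. \tag{4}$$

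For positive definite $M$ its $n$ generators are linearly independent, so it is open and convex.

**PROPOSITION 2**

If (1) is nondegenerate and $\bar x$ has support $J$, then $c$ succeeds if and only if $c\in C_J(M)$.

*Proof*

Exactly $n$ constraints of (3) are active at $\bar x$, and their gradients are the generators in (4). Such a vertex is the only solution if and only if all $n$ multipliers are positive. □

## 3. A lower bound for arbitrary use of linear programs

Let

$$P:=\begin{bmatrix}3&4&0\\0&3&4\\4&0&3\end{bmatrix},\qquad\text{so that}\quad x^TPx=\|x\|^2+2(x_1+x_2+x_3)^2,\quad\|P\|=7 .$$

Cyclic matrices of this shape were used by Morris [8] to slow down pivoting methods. Write $n=r+3m$ with $r\in\{1,2,3\}$, and set

$$M^0:=\operatorname{diag}(I_r,P,\dots,P),\qquad q:=-\mathbf 1_{\{1,\dots,r\}}. \tag{5}$$

**THEOREM 3**

(*Linear lower bound for adaptive methods*)

Let $n\ge12k+7$ and $0<\eta\le\frac12$, and let $M^0$ and $q$ be given by (5). For every method making at most $k$ calls there are a matrix $M$ with $\|M-M^0\|<\eta$, and answers valid for $M$, such that $LCP(M,q)$ is nondegenerate and the output of the method is not its solution.

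These matrices satisfy $x^TMx\ge\frac12\|x\|^2$ and $\|M\|\le8$. Thus the projection iteration $x\mapsto(x-(Mx+q)/128)_+$ contracts by the factor $(255/256)^{1/2}$ in every dimension. The difficulty lies entirely in terminating.

The proof keeps most copies of $P$ uncoupled and degenerate. At each call one copy is coupled to the problem in a way that the call fails to resolve. We need two lemmas.

**LEMMA 4**

For every $z\in\mathbb R^3$ there is a $p$ with $z^Tp=0$ such that $LCP(P,p)$ is nondegenerate.

*Proof*

If $z$ is zero or has entries of both signs, a suitable $p>0$ exists. Otherwise, by a change of sign and cyclic symmetry, assume $z\ge0$ and $z_1>0$. On the convex set $\{p\mid p_1>-4,\ p_2=-3,\ p_3>0\}$ the problem has the nondegenerate solution $(0,1,0)$. On this set $z^Tp$ is positive for large $p_1$, and negative for $p_1=-1$ and small $p_3$. □

We call the index set of a copy of $P$ a *block*. Let $S$ consist of $1,\dots,r$ and some blocks, and call the other blocks *free*. The pair $(M,S)$ is a *partial instance* if

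* $\|M-M^0\|<\eta$ and $M-M^0$ vanishes outside $S\times S$, and
* the solution $\bar x$ of $LCP(M,q)$ satisfies $(\bar x+M\bar x+q)_S>0$.

This solution vanishes on the free blocks.

**LEMMA 5**

Let $(M,S)$ be a partial instance, $T$ a union of free blocks, and $W$ a subspace of $\mathbb R^n$. Let $h$ vanish outside $S\cup T$, with $h^T\bar x>0$. Let $\hat p\in\mathbb R^T$ be such that $LCP(P,\hat p_G)$ is nondegenerate for every block $G\subset T$, and $z_T^T\hat p=0$ for every $z\in W$ with $z_S=0$.

Then, after $h$ is multiplied by a positive number, there is a $p\perp W$, vanishing outside $S\cup T$ and with $p_T$ a positive multiple of $\hat p$, such that $(M+ph^T,S\cup T)$ is a partial instance. Its solution $x'$ satisfies $h^Tx'=1$ and also solves $LCP(M,q+p)$.

*Proof*

The linear functional $z_S\mapsto-z_T^T\hat p$ is well defined on $\{z_S\mid z\in W\}$. Hence $\hat p$ extends to a vector orthogonal to $W$ that vanishes outside $S\cup T$. Let $p$ be $\tau$ times this vector, with $\tau>0$, and let $x'$ solve $LCP(M,q+p)$.

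This problem separates over $S$ and the free blocks. For small $\tau$ it is nondegenerate on $S$ by continuity, and on $T$ by homogeneity. Also $h^Tx'\to h^T\bar x>0$ as $\tau\to0$. Rescale $h$ so that $h^Tx'=1$. Then $(M+ph^T)x'+q=Mx'+q+p$, and $ph^T\to0$ as $\tau\to0$. □

*Proof of theorem 3*

Say that $S$ *determines* a subspace if no nonzero vector of that subspace vanishes on $S$. After $i$ calls, let $V$ and $W$ be the spans of the attached vectors $y$ and $z$ respectively. We maintain the following properties.

(a) $(M,S)$ is a partial instance, and $S$ contains at most $3i$ blocks.

(b) All answers given so far are valid for $M$.

(c) $\bar x\notin V$, and $S$ determines both $V+\mathbb R\bar x$ and $W$.

They hold initially with $M=M^0$ and $S=\{1,\dots,r\}$. Assume them for some $i\le k$, and consider the next call.

*Step 1: choosing a block.* For a product or quadratic call, let $y^0$ be the vector $y$ that the current $M$ would produce. For a linear call let $y^0=0$. Call a free block *exposed* if some vector of $V+\mathbb Ry^0$ is nonzero on it and zero on all other free blocks. Such vectors for different blocks are linearly independent, so at most $i+1$ blocks are exposed. Since $m\ge4k+2$, at least $m-3i\ge i+2$ blocks are free. Choose a free block $F$ that is not exposed.

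*Step 2: coupling the block.* Choose $j\in F$, taking $c_j$ maximal on $F$ if the call is linear. Let $\hat p\in\mathbb R^F$ have entry $-3$ at $j$ and $1$ elsewhere. Then $LCP(P,\hat p)$ has the nondegenerate solution $\mathbf 1_{\{j\}}$. By (c) there is an $h\perp V$ vanishing outside $S$ with $h^T\bar x>0$.

Apply lemma 5 with $T=F$ to obtain $M'=M+ph^T$ and $x'$. Earlier answers remain valid by lemma 1, and $x'\notin V$ because $h^Tx'=1$. Moreover $x'_F$ is a positive multiple of $\mathbf 1_{\{j\}}$, and it is the nondegenerate solution of $LCP(P,p_F)$. Since $h_F=0$, every $y$ satisfies

$$(M'y+q)_F=Py_F+(h^Ty)p_F,\qquad (M'^Ty)_F=P^Ty_F. \tag{6}$$

*Step 3: answering the call.* We show that there is an answer valid for $M'$ with

$$x'\notin V+\mathbb Ry. \tag{7}$$

If the call is linear and unbounded, the valid rays have nonempty interior, because some $\ell>0$ has $M'\ell>0$. Any ray outside the proper subspace $V+\mathbb Rx'$ gives (7).

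In all other cases we can take $y=y^0$ on the free blocks other than $F$. This is trivial for a product call. For a quadratic call it follows from separability. For a bounded linear call it holds because the feasible region of each such block is a cone.

Suppose that such a $y$ violates (7), say $x'=v+\alpha y$ with $v\in V$. Multiplying by $h^T$ gives $\alpha a=1$, where $a:=h^Ty$. The vector $v+\alpha y^0$ vanishes on the free blocks other than $F$. As $F$ is not exposed, it vanishes on $F$ too. Hence

$$y_F-y_F^0=a\,x'_F,\qquad a=h^Ty\ne0. \tag{8}$$

It remains to exclude (8). For a product call $y=y^0$, so (8) is impossible.

For a quadratic call, add the optimality conditions on $F$ for $y$ and $y^0$, using (6). This gives

$$(y_F-y^0_F)^T\big[(P+P^T+\gamma I)(y_F-y^0_F)+ap_F\big]\le0 .$$

Complementarity gives $p_F^Tx'_F=-x_F'^TPx'_F$. Under (8) the left side therefore equals $a^2(x_F'^TPx'_F+\gamma\|x'_F\|^2)>0$, a contradiction.

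For a bounded linear call, the columns of $M'$ in $F$ are nonnegative, so $c_F\ge0$. Suppose that a solution $y$ satisfies (8). Then $a>0$, and by (6) the constraints of $F$ active at $y$ are those active at $x'$. Let $j'$ follow $j$ cyclically in $F$, and put $\xi=3\cdot\mathbf 1_{\{j'\}}-4\cdot\mathbf 1_{\{j\}}$. Then $M'\xi$ vanishes at $j$ and outside $F$, so $y+t\xi$ is feasible for small $t>0$. Also $c^T\xi=3c_{j'}-4c_j\le0$. Thus $y+t\xi$ is another solution. Its entry at $j'$ is positive, so it violates (8), and we return it instead, with any dual solution.

*Step 4: restoring (c).* The set $S$ determines $V+\mathbb Rx'$. Indeed, if $v+\alpha x'$ vanishes on $S$, then multiplying by $h^T$ gives $\alpha=0$, and hence $v=0$.

Now adjoin the new $y$ to $V$ and the new $z$ to $W$. In each of $V+\mathbb Rx'$ and $W$, the vectors vanishing on $S\cup F$ form a space of dimension at most one. So there is a union $T$ of at most two remaining free blocks such that $S\cup F\cup T$ determines both spaces.

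If $T$ is empty, (a)–(c) hold for $(M',S\cup F)$. Otherwise choose a new $h\perp V$ that vanishes outside $S\cup F\cup T$ and has $h^Tx'>0$. Lemma 4, applied in each block of $T$, supplies a $\hat p$ satisfying the hypotheses of lemma 5 for $(M',S\cup F)$. The resulting partial instance satisfies (a), satisfies (b) by lemma 1, and satisfies (c) by the argument at the start of this step.

Finally, treat the output of the method as one more product call. After it the output lies in $V$, while $\bar x\notin V$. By (c) we may apply lemma 5 once more, with $h\perp V$ and with $T$ the union of all free blocks. The resulting problem is nondegenerate, all answers are valid for it, and its solution lies outside $V$. □

## 4. A nearly exact lower bound for periodic termination tests

We first bound the number of supports for which a single objective can succeed. Let $K$ be the $d\times d$ skew-symmetric matrix with $K_{ij}=\operatorname{sign}(i-j)$.

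**THEOREM 6**

(*One objective serves at most $2d$ supports*)

Let $A$ be a $d\times d$ matrix with $\sum_{i,j}|A_{ij}-K_{ij}|\le\frac1{10}$. Then every $c\in\mathbb R^d$ lies in at most $2d$ of the $2^d$ cones $C_J(A)$.

*Proof*

Call $J$ *good* if $c\in C_J(A)$, and for each good $J$ write $c=A^Tu^J+v^J$ as in (4). For $y\in\mathbb R^d$ put

$$s_j(y):=\sum_{i>j}y_i-\sum_{i\le j}y_i\quad(0\le j\le d),\qquad\rho(y):=\max_j|s_j(y)|.$$

Then

$$s_d=-s_0,\qquad s_{j-1}-s_j=2y_j,\qquad s_{j-1}+s_j=2(K^Ty)_j. \tag{9}$$

In particular $\rho$ is a norm, and $\|y\|_\infty\le\rho(y)$.

Let $y=u^J-u^{J'}$ for good $J,J'$, and let $g=(A-K)^Ty$. Then

$$v^J-v^{J'}=-K^Ty-g,\qquad\|g\|_1\le\rho(y)/10. \tag{10}$$

Complementarity gives $y_j(v^J-v^{J'})_j\le0$. By (9) and (10) it follows that $s_j^2\le s_{j-1}^2+4\rho(y)|g_j|$. Since $s_d^2=s_0^2$, we may add these inequalities cyclically, from any index to one at which $|s_j|$ is largest. This gives $s_j^2\ge\frac35\rho(y)^2$, and so

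$$|s_j(y)|\ge\tfrac34\rho(y)\qquad\text{for all }j. \tag{11}$$

*Centers.* For signs $\sigma_0,\dots,\sigma_d\in\{\pm1\}$ with $\sigma_d=-\sigma_0$, let $H(\sigma):=\{j\mid\sigma_{j-1}\ne\sigma_j\}$. Call $H(\sigma)$ a *center* of a nonempty set $D\subset\{1,\dots,d\}$ if $\sigma$ is constant on $D$.

Two centers $H(\sigma)$ and $H(\sigma')$ of $D$ that agree outside $D$ are equal. To see this, change overall signs so that $\sigma=\sigma'=1$ on $D$, and put $\pi_j=\sigma_j\sigma'_j$. Then $\pi_j=1$ on $D$, $\pi_j=\pi_{j-1}$ off $D$, and $\pi_0=\pi_d$. Hence $\pi\equiv1$.

*Splitting a family.* Let $\mathcal F$ be a family of at least two good sets. Choose $J_+,J_-\in\mathcal F$ maximizing $\rho(u^{J_+}-u^{J_-})$, and scale $c$ so that the maximum is $1$. Let $\sigma_j$ be the sign of $s_j(u^{J_+}-u^{J_-})$, and let $H=H(\sigma)$. Put

$$\mathcal F_+:=\{J\in\mathcal F\mid\rho(u^J-u^{J_-})\ge\tfrac12\},\qquad\mathcal F_-:=\mathcal F\setminus\mathcal F_+ .$$

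Both parts are nonempty, since $J_\pm\in\mathcal F_\pm$.

Let $J\in\mathcal F_+$ and $y=u^J-u^{J_-}$. By (11), $|s_j(y)|\ge\frac38$. Also

$$\sigma_js_j(y)=\sigma_js_j(u^{J_+}-u^{J_-})-\sigma_js_j(u^{J_+}-u^J)\ge\tfrac34-1 .$$

Therefore $\sigma_js_j(y)\ge\frac38$ for all $j$. Now take $j\ge1$ with $\sigma_j=-1$. If $\sigma_{j-1}=1$, then (9) gives $u^J_j\ge y_j>0$, so $j\in J$. If $\sigma_{j-1}=-1$, then (9) and (10) give $v^J_j\ge\frac38-\frac1{10}>0$, so $j\notin J$.

Thus members of $\mathcal F_+$ agree with $H$ wherever $\sigma_j=-1$. Members of $\mathcal F_-$ satisfy $\rho(u^J-u^{J_+})\ge\frac12$, so by symmetry they agree with $H$ wherever $\sigma_j=1$.

Let $D_\pm$ be the set of indices at which some member of $\mathcal F_\pm$ differs from $H$. The sets $D_+$ and $D_-$ are disjoint, and $H$ is a center of each one that is nonempty. At each of their indices, two members of $\mathcal F$ differ.

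*Counting.* We claim the following. If $H^0$ is a center of $D$, and $\mathcal F$ is a family of good sets, each different from $H^0$ but agreeing with it outside $D$, then

$$|\mathcal F|\le2|D|-1. \tag{12}$$

Use induction on $|D|$. The claim is clear if $|\mathcal F|\le1$, which covers $|D|=1$. Otherwise split $\mathcal F$ as above. Then $D_\pm\subset D$, and $H$ agrees with $H^0$ outside $D$.

If both $D_\pm$ are nonempty, apply the induction hypothesis to $\mathcal F_\pm\setminus\{H\}$. This gives
$$|\mathcal F|\le1+(2|D_+|-1)+(2|D_-|-1)\le2|D|-1.$$
If one is empty, say $D_-$, then $\mathcal F_-=\{H\}$ and $D_+\neq\emptyset$. So $H\ne H^0$, and uniqueness of centers forces $D_+\ne D$. Induction gives $|\mathcal F|\le2|D_+|\le2|D|-2$. This proves (12).

Finally, if there are at least two good sets, split the family of all of them and apply (12) to each part for which $D_\pm$ is nonempty. Counting $H$ once, the total is at most $2d$. □

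No positive definite matrix gives a smaller number. The proof uses Murty's parity theorem [10]: if all principal minors of a $d\times d$ matrix $R$ are nonzero, then the number of solutions of $LCP(R,c)$ has the same parity for all $c$ lying in no subspace spanned by $d-1$ columns of $[I,\ R]$. Parity plays a similar role in counting normals to polytopes [11].

**PROPOSITION 7**

For every $d\times d$ positive definite $A$, some $c$ lies in at least $2d$ of the cones $C_J(A)$.

*Proof*

For $c$ outside the subspaces just described, with $R=-A^T$, the cones containing $c$ correspond to the solutions of $LCP(-A^T,c)$. There are none if $c^T\ell<0$, where $\ell>0$ and $A\ell>0$. Hence their number is even for all such $c$.

We use induction, taking $c=1$ when $d=1$. Let $c'$ lie in at least $2d-2$ cones of the leading principal submatrix of order $d-1$. Extend the corresponding multipliers $u^J$ by zero, and let $J^*$ maximize $(A^Tu^J)_d$. For $t>0$ the vector $c=(c',\,(A^Tu^{J^*})_d+t)$ lies in all the corresponding cones $C_J(A)$.

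For small $t$ it also lies in $C_{J'}(A)$, where $J'=J^*\cup\{d\}$. Indeed, the multiplier $u_d$ equals $t\,(A_{J'J'}^{-1})_{dd}>0$, and the other multipliers remain positive by continuity. So $c$ lies in at least $2d-1$ open cones. A generic nearby point lies in at least $2d$, by parity. □

We now consider methods that use (3) only as a termination test. Until such a method succeeds, it learns from a test only that the test failed. Its objectives are therefore determined by the answers to its other calls, and we may suppose that it lists them all at the end.

**THEOREM 8**

(*Trade-off between iterations and termination tests*)

Let $n=k+1+d$ with $k\ge0$ and $d\ge1$, and let

$$M^0:=\operatorname{diag}\Big(I_{k+1},\ K+\frac1{20d}I_d\Big),\qquad q:=-\mathbf 1_{\{1\}}.$$

Suppose that a method makes $k$ product or quadratic calls and then lists fewer than $2^d/(4d)$ objectives. Then every neighborhood of $M^0$ contains a positive definite $M$ for which $LCP(M,q)$ is nondegenerate and no listed objective succeeds.

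*Proof*

*Answering the calls.* We first change the matrix only by arbitrarily small skew-symmetric terms. These do not affect the minimizer in a quadratic call, so the vector $y$ of each call is known before we answer it.

After $i$ calls we keep vectors $y^1,\dots,y^i$ whose span $V$ contains the vectors of these calls. With $B=\{1,\dots,i+1\}$ and $Z=[y^1,\dots,y^i,\bar x]$, we maintain that all answers are valid and that

$$M\bar x+q=0,\qquad \bar x\ge0\text{ has support }B,\qquad Z^TM_{\cdot B}\text{ is nonsingular}. \tag{13}$$

In particular $\bar x\notin V$. For $i=0$ this holds with $\bar x=\mathbf 1_{\{1\}}$.

Let $i<k$, and let $y$ be the vector of the next call. If $y\in V$, the answer is already determined, and we replace $y$ by any vector outside $V$. Let $U$ be the range of $Z$ and let $B'=B\cup\{i+2\}$. By (13) there is a unique $\xi$ vanishing outside $B'$ with $\xi_{i+2}=1$ and $Z^TM\xi=0$. For any $w$,

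$$[Z,w]^TM_{\cdot B'}\ \text{ is nonsingular if and only if }\ w^TM\xi\ne0. \tag{14}$$

Since $\xi^TM\xi>0$, this holds for $w=\xi$, and $\xi\notin U$.

If $y\notin U$, we can arrange that it holds for $w=y$ as well. For if $y^TM\xi=0$, then $y$ and $\xi$ are independent modulo $U$. Choose $a,b\perp U$ with $a^Ty=b^T\xi=1$ and $a^T\xi=0$, and add a small nonzero multiple of $ab^T-ba^T$ to $M$. This preserves $MZ$, $M^TZ$ and $\xi$, and it makes $y^TM\xi\ne0$.

Now consider the equations

$$[y^1,\dots,y^i,x]^T(Mx+q)=0$$

for $x$ vanishing outside $B'$. Their Jacobian with respect to $x_B$ at $\bar x$ is $Z^TM_{\cdot B}$. The implicit function theorem gives solutions $x(t)=\bar x+t\xi+o(t)$. Put $p=-(Mx(t)+q)$, so that $p\perp V$ and $p\perp x(t)$. Fix $h\perp V$ with $h^T\bar x=1$, and set

$$M(t):=M+\frac{ph^T-hp^T}{h^Tx(t)}.$$

Then $M(t)x(t)+q=0$, earlier answers remain valid by lemma 1, and $M(t)\to M$ as $t\to0$.

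For small $t>0$, $x(t)$ is nonnegative with support $B'$, and $[y^1,\dots,y^i,y,x(t)]^TM(t)_{\cdot B'}$ is nonsingular. If $y\notin U$, this follows from (14) with $w=y$, by continuity. If $y\in U\setminus V$, these $i+2$ vectors have the same span as the columns of $Z$ together with $(x(t)-\bar x)/t$, and we use (14) with $w=\xi$. Answer the call using $M(t)$, and put $y^{i+1}=y$. This restores (13).

*Defeating the list.* After $k$ calls, let $B=\{1,\dots,k+1\}$, and let $D$ consist of the other $d$ indices. Fix $h\perp V$ with $h^T\bar x=1$. For each $J\subset D$, (13) lets us choose $\xi^J$ with $\xi^J_D=\mathbf 1_J$ such that

$$p^J:=\mathbf 1_{D\setminus J}-M\xi^J\ \perp\ V .$$

For small $t>0$ put

$$x^J:=\bar x+t\xi^J,\qquad M^J:=M+\frac{t}{h^Tx^J}\,p^Jh^T .$$

Then $M^J$ is positive definite and $M^Jx^J+q=t\mathbf 1_{D\setminus J}$. So $x^J$ is a nondegenerate solution with support $B\cup J$. By lemma 1 all answers are valid for each of these $2^d$ matrices, and the method produces the same list for each.

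By proposition 2, a listed $c$ succeeds for $M^J$ only if $c=(M^J)^Tu+v$ with the signs in (4) for $B\cup J$. Then

$$c-\theta h\in C_{B\cup J}(M),\qquad\theta=\frac{t\,(p^J)^Tu}{h^Tx^J}. \tag{15}$$

Here $\theta=O(t)$, since the matrix of the linear system for $(u,v)$ tends to a nonsingular matrix.

For each $c$ and $J$, the set $\{\theta\mid c-\theta h\in C_{B\cup J}(M)\}$ is an open interval, possibly empty, that does not depend on $t$. Choose $\delta>0$ smaller than the modulus of every nonzero endpoint of these finitely many intervals. Any such interval that meets $(-\delta,\delta)$ contains $\delta$ or $-\delta$. Hence for small $t$, (15) implies that $c+\delta h$ or $c-\delta h$ lies in $C_{B\cup J}(M)$.

Eliminating $u_B$ in (4) shows that any $c'\in C_{B\cup J}(M)$ satisfies

$$c'_D-M_{BD}^TM_{BB}^{-T}c'_B\in C_J(A),\qquad A:=M_{DD}-M_{DB}M_{BB}^{-1}M_{BD}.$$

At $M^0$ we have $\sum|A_{ij}-K_{ij}|=\frac1{20}$. So theorem 6 applies to $A$, provided the earlier changes were small enough. Each of $c\pm\delta h$ therefore lies in at most $2d$ of the cones $C_{B\cup J}(M)$, and each listed $c$ succeeds for at most $4d$ of the matrices $M^J$. Fewer than $2^d/(4d)$ objectives leave some $M^J$ for which all fail. □

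**COROLLARY 9**

(*Lower bound on the termination index*)

Let $n\ge128$. Suppose that a method makes only product and quadratic calls, and let $x^i$ be the vector $y$ of its $i$th call. Then there is a nondegenerate positive definite problem (1) for which the objective $(M+M^T)x^i+q$ fails for every

$$i\le n-\log_2n-\log_2\log_2n-5 .$$

The same holds for any other rule that computes one objective after each call.

*Proof*

Take $d=\lceil\log_2n+\log_2\log_2n\rceil+3$ and $k=n-1-d$. Then $d\le2\log_2n$ and $2^d\ge8n\log_2n$. Thus $k<n\le2^d/(4d)$, and theorem 8 applies. □

*Remark*

If polynomially many objectives are allowed, taking $d=O(\log n)$ in theorem 8 gives the bound $n-O(\log n)$. For the matrices involved, the ratio of $\|M\|$ to the least eigenvalue of its symmetric part is $O(\log^2n)$. The corollary covers in particular the iteration proposed in [4], which solves (2) repeatedly.

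## 5. Conclusion

The finite termination theorem of Ferris and Mangasarian admits no useful uniform bound on its index for the deterministic methods considered here. In the worst case, periodic linear programs succeed only $O(\log n)$ calls before the whole matrix could have been read. Using their primal and dual solutions adaptively saves at most a constant factor, even for well conditioned problems.

These bounds concern exact solutions, and the positive entries of $\bar x+M\bar x+q$ in our examples may be extremely small. We leave open the best constant in theorem 3 and the extension to randomized methods or symmetric matrices.
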